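# Exact facet conditions for the (s,t) inequalities and their extension to trees for the maximum edge-weighted clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djeumou Fomeni gave a sufficient condition for an $(s,t)$ inequality supported on a double star to define a facet of the polytope of cliques with at most $b$ out of $n$ nodes. For $3\le b\le n-1$, we determine exactly which $(s,t)$, mixed $(s,t)$ and reverse $(s,t)$ inequalities define facets, leaving aside those that reduce to McCormick, triangle or first-level RLT inequalities. Apart from these elementary inequalities, no other facet has all its edges covered by two nodes. We then extend the double star inequality to every non-star tree with $b+r$ nodes, $r\ge1$. It defines a facet if and only if each inner node with at most two inner neighbours has degree at least $r+1$. This follows from a description of all facets through the origin supported on a non-star tree, under the assumption that any two branches at some fixed inner node have at most $b$ nodes together.

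**Keywords:** Edge-weighted clique problem, Boolean quadric polytope, Quadratic knapsack polytope, Tree inequalities, Facet defining inequalities.

## 1 Introduction

Let $G=(N,E)$ be a complete graph on $n$ nodes, with real weights $w_i$ on the nodes and $c_{ij}$ on the edges. The maximum edge-weighted clique problem (MEWCP) asks for a set of at most $b$ nodes that induces a clique of largest total weight:

$$\max\Big\{\sum_{i\in N}w_ix_i+\sum_{ij\in E}c_{ij}y_{ij}:\ \sum_{i\in N}x_i\le b,\ \ y_{ij}=x_ix_j\ (ij\in E),\ \ x\in\{0,1\}^N\Big\}.$$

We assume $3\le b\le n-1$ and write $\mathcal Q$ for the convex hull of the feasible points $(x,y)$. Replacing the cardinality constraint by $\alpha^Tx\le\beta$ gives the quadratic knapsack polytope $\mathcal Q(\alpha,\beta)$.

Facets of $\mathcal Q$ serve as cutting planes in exact algorithms, and many classes are known [6–11]. Djeumou Fomeni [3] studied one of three families of cutting planes introduced in [4]. He proved that certain members of this family, all supported on double stars, define facets.

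We improve this theorem in two directions. First, we give necessary and sufficient conditions for all non-elementary members of all three families (Theorem 1). The resulting list contains every non-elementary facet whose edges are covered by two nodes (Theorem 2).

Second, we pass from double stars to general trees. We describe all facets through the origin supported on a non-star tree that has a *balanced* node, that is, an inner node at which any two branches have a feasible union (Theorem 3). This leads to an explicit family with an exact facet condition (Theorem 4 and Corollary 1), which contains both the facets of [3] and the classical inequalities of non-star trees. Theorems 3 and 4 also hold for $\mathcal Q(\alpha,\beta)$, provided that the weights are positive, all pairs of nodes are feasible, and no node outside the tree is heavier than a leaf. Finally, on trees of diameter four, the coefficients of any 0-1 knapsack facet with full support can occur (Corollary 2).

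Section 2 recalls the earlier work, and Section 3 contains the results and their proofs.

## 2 Literature review

We write $x(A)=\sum_{i\in A}x_i$, and likewise for other vectors. The *support* of an inequality is the graph formed by the edges with non-zero coefficient, their end nodes, and the nodes with non-zero coefficient.

A *literal* is $x_i$ or $1-x_i$. An inequality is *elementary* if, up to positive scaling, it is the linearisation of $g\ge0$, where $g$ is one of the following:

- a product of literals of two distinct variables (McCormick inequalities);
- $x_h(1-x_u-x_v)+x_ux_v$ or $1-x_u-x_h-x_v+x_ux_h+x_ux_v+x_hx_v$ (the triangle inequalities of Padberg [12]);
- a literal times $b-x(N)$ (first-level RLT inequalities [13]).

### 2.1 The three families of (s,t) inequalities

Let $s\ne t$, and let $S,T,W,R$ partition $M=N\setminus\{s,t\}$, with empty parts allowed. For the MEWCP, the $(s,t)$, mixed $(s,t)$ and reverse $(s,t)$ inequalities of Djeumou Fomeni, Kaparis and Letchford [4] are, respectively,

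$$\sum_{i\in S\cup W}y_{is}+\sum_{i\in T\cup W}y_{it}-x(W)\le |S|x_s+|T|x_t+(b-2-|S|-|T|)y_{st},\tag{1}$$

$$x(W)+\sum_{i\in T\cup R}y_{is}-\sum_{i\in T\cup W}y_{it}\le |W|+(b-1-|W|)x_s-|W|x_t+(1+|W|+|R|-b)y_{st},\tag{2}$$

$$x(S\cup T\cup R)-\sum_{i\in T\cup R}y_{is}-\sum_{i\in S\cup R}y_{it}\le b+(|S|-b)x_s+(|T|-b)x_t+(b-|S|-|T|)y_{st}.\tag{3}$$

They are valid for $\mathcal Q$, and each family can be separated exactly in $\mathcal O(n^3)$ time [4]. The main theorem of [3] states that (1) defines a facet if

$$W=\emptyset,\qquad 1\le|S|,|T|\le b-2,\qquad |S\cup T|\ge b-1.\tag{4}$$

As noted in [3], a special case of (2) had already been shown to define a facet by Hunting, Faigle and Kern [6].

### 2.2 Inequalities supported on trees

For a tree $\Gamma$ with $b+1$ nodes, the tree inequality of Johnson, Mehrotra and Nemhauser [7] is

$$\sum_{uv\in E(\Gamma)}y_{uv}\le\sum_{v\in V(\Gamma)}(\deg v-1)x_v.\tag{5}$$

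It is known to define a facet when $\Gamma$ is not a star; see [7, 8, 10]. Macambira and de Souza [8] and Sørensen [11] gave generalisations of (5), and [11] also contains three classes of facets supported on multistars. Particular inequalities below may coincide with members of the classes in [6–11], and we have not made a case-by-case comparison. Our contribution lies in the exact conditions and the completeness statements.

Turning a knapsack inequality into an inequality on a rooted tree is an idea of Ferreira *et al.* [5], who used it for graph partitioning. Armbruster *et al.* [1] found facet conditions for such inequalities on the bisection cut polytope. Section 3.2 uses the same idea for $\mathcal Q(\alpha,\beta)$, where the main task is to control the edges outside the tree.

## 3 Facet proofs

After substituting $y_{ij}=x_ix_j$, the slack of an inequality becomes a multilinear polynomial $f$ of degree at most two, which we call a *quadratic*. For a quadratic $q$, let $q_{ij}$ be the coefficient of $x_ix_j$, and let $q(X)$ be its value at the incidence vector of $X\subseteq N$. A set $X$ is *tight* if it is feasible and $f(X)=0$.

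All sets with at most two nodes will be feasible, so our polytopes are full-dimensional. The usual facet criterion then reads as follows.

**(F)** *A valid inequality $f\ge0$, with $f\neq0$, defines a facet if and only if every quadratic that vanishes on all tight sets is a multiple of $f$.*

### 3.1 Facets whose edges are covered by two nodes

**Theorem 1.** *Let $3\le b\le n-1$, and consider an inequality (1), (2) or (3) that is not elementary.*

1. *Inequality (1) defines a facet of $\mathcal Q$ if and only if $|S\cup T\cup W|\ge b-1$, $|S|,|T|\le b-2$, and the following exception does not occur: $W\ne\emptyset$ and $|S|=|T|=b-2$.*
2. *Inequality (2) defines a facet of $\mathcal Q$ if and only if $|T\cup W\cup R|\ge b$, $|R|\le b-3$, $|W|\le b-1$, and the following exception does not occur: $|R|=b-3$, both $T$ and $W$ are non-empty, and at least one of $|W|=b-1$, $|T\cup W|=3$, $b=3$ holds.*
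3. *Inequality (3) defines a facet of $\mathcal Q$ if and only if $|S\cup T\cup R|\ge b+1$, $|S|,|T|\le b-2$, and the following exception does not occur: $S,T,R$ are non-empty, $\max\{|S|,|T|\}=b-2$, and at least one of $|S|=|T|$, $|S\cup T\cup R|=b+1$ holds.*

Note that (4) is the case $W=\emptyset$ of the condition in part 1.

*Proof.* Call the four values of $(x_s,x_t)$ *states*. Number them, and rename the four parts of $M$, as in the table. In state $j$, a feasible set may contain up to $k_j$ nodes of $M$.

| | states $0,1,2,3$ | $A_0,A_1,A_2,A_3$ | $k_0,k_1,k_2,k_3$ |
|---|---|---|---|
| (1) | $11,\ 10,\ 01,\ 00$ | $R,S,T,W$ | $b-2,\ b-1,\ b-1,\ b$ |
| (2) | $10,\ 11,\ 00,\ 01$ | $S,R,W,T$ | $b-1,\ b-2,\ b,\ b-1$ |
| (3) | $00,\ 10,\ 01,\ 11$ | $W,S,T,R$ | $b,\ b-1,\ b-1,\ b-2$ |

Let $\chi_j$ be the indicator of state $j$, which is a product of two literals. Let $q^j$ be the restriction of a quadratic $q$ to state $j$. Expanding $\sum_j\chi_jq^j$ shows that four quadratics on $M$ are the restrictions of a quadratic on $N$ exactly when

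$$\text{they have the same degree-two part, and } q^0+q^3-q^1-q^2\text{ is constant.}\tag{6}$$

Put $U=A_1\cup A_2\cup A_3$. In each of the three families, substitution gives

$$f^0=k_0-x(U),\quad f^1=|A_1|-x(A_1),\quad f^2=|A_2|-x(A_2),\quad f^3=x(A_3).\tag{7}$$

Define $r=|U|-k_0$, $d_1=k_1-|A_1|$, $d_2=k_2-|A_2|$ and $d_3=k_3$. The cardinality bounds in the theorem say that $r,d_1,d_2\ge1$.

**1. A facet has $r\ge1$.** By (7),
$$f=\sum_{j=1,2}\ \sum_{i\in A_j}(\chi_0+\chi_j)(1-x_i)+\sum_{i\in A_3}\big(\chi_0(1-x_i)+\chi_3x_i\big)-r\chi_0 .$$
If $r\le0$, this is a non-negative combination of McCormick and triangle slacks. As $f$ is not elementary, it does not define a facet. From now on $r\ge1$. Hence $|U|\ge2$, and $f$ depends on at least two variables of $M$.

**2. A facet has $d_1,d_2\ge1$.** We treat $d_1$; the argument for $d_2$ is the same. If $d_1<0$, then $\chi_1$ vanishes on all tight sets, and (F) fails.

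Let $d_1=0$. The only tight set in state 1 meets $M$ in $A_1$. Suppose that some node $i$ lies in $A_j$ with $j\ne1$. On the tight sets in state $j$, the variable $x_i$ has a fixed value $\varepsilon$, namely 1 if $j=2$ and 0 otherwise. (For $j=0$, the nodes of $U$ use the whole capacity.) Thus $\chi_1x_i\pm\chi_j(x_i-\varepsilon)$ vanishes on all tight sets. One choice of sign cancels the cubic term. It gives a non-zero quadratic involving only one variable of $M$, so (F) fails.

If no such $i$ exists, then $A_1=M$ and $|M|=k_1$. In that case $f=(\chi_0+\chi_1)(b-x(N))$ is elementary, which was excluded. From now on $d_1,d_2\ge1$.

**3. Reduction to the coefficients inside $M$.** The tight sets meet $M$ in the following sets:

- in state 0, the $k_0$-subsets of $U$;
- in state $j\in\{1,2\}$, the sets $A_j\cup Y$ with $Y\subseteq M\setminus A_j$ and $|Y|\le d_j$;
- in state 3, the sets $Y\subseteq M\setminus A_3$ with $|Y|\le d_3$.

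Let $K$ be the graph on $M$ formed by the cliques on $M\setminus A_j$, for those $j\in\{1,2,3\}$ with $d_j\ge2$. For a quadratic $q$, put $\Phi(x)=\sum_{\{i,l\}\subseteq M}q_{il}x_ix_l$.

Evaluating at the sets $Y$ of size 0, 1 and, where allowed, 2 shows the following. The quadratic $q$ vanishes on the tight sets in states 1, 2 and 3 if and only if $q_{il}=0$ on every edge of $K$ and, for some numbers $\gamma_i$ $(i\in U)$,
$$q^j=\Phi(x-\mathbf 1_{A_j})+\sum_{i\in A_j}\gamma_i(x_i-1)\quad(j=1,2),\qquad q^3=\Phi(x)-\sum_{i\in A_3}\gamma_ix_i .$$
By (6), the remaining restriction is
$$q^0=\Phi(x)+\ell_\Phi(x)+\sum_{i\in U}\gamma_ix_i+\gamma ,$$
where $\ell_\Phi$ is a linear function determined by $\Phi$, with $\ell_0=0$. The numbers $\gamma_i$ and $\gamma$ can be chosen freely.

Suppose that $\Phi=0$ and that $q^0$ vanishes on the $k_0$-subsets of $U$. Since $0<k_0<|U|$, all $\gamma_i$ are equal, and $q$ is a multiple of $f$.

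Call a non-zero $\Phi$ an *obstruction* if its coefficients vanish on the edges of $K$ and it agrees with an affine function on the $k_0$-subsets of $U$. We have shown that $f$ defines a facet if and only if there is no obstruction. Two consequences are immediate:

- If $K$ is complete, then $f$ defines a facet.
- If some $i\in U$ has no $K$-neighbour in $U$, then $f$ does not define a facet. Indeed, $x_i\,x(U\setminus\{i\})$ equals $(k_0-1)x_i$ on the $k_0$-subsets of $U$.

**4. Three direct cases.**

a) Let $A_3=\emptyset$. We can have $k_3=1$ only for (3) with $b=3$, and there $|U|\ge4$ and $|A_1|,|A_2|\le1$ force $A_3\ne\emptyset$. So $d_3\ge2$, the graph $K$ is complete, and $f$ defines a facet.

b) Let $A_3\ne\emptyset$ and $d_1=d_2=1$. The nodes of $A_3$ are isolated in $K$, so $f$ does not define a facet.

c) Let $A_j=\emptyset$ and $d_j\ge2$ for some $j\in\{1,2\}$. Then $K$ is complete, and $f$ defines a facet.

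In the remaining cases, $A_3\neq\emptyset$, some $j\in\{1,2\}$ has $d_j\ge2$, and every such $j$ has $A_j\ne\emptyset$.

**5. The remaining cases for $b=3$.** Such a $j$ has $k_j\ge3$. This occurs only for (2), with $|W|=1$ and $R=\emptyset$. The node of $W$ then has no $K$-neighbour in $U$, so $f$ does not define a facet.

**6. The remaining cases for $b\ge4$.** Now all $k_j\ge2$. If $d_1,d_2\ge2$, then $K$ is complete, because any two nodes avoid one of $A_1,A_2,A_3$.

Otherwise we may assume $d_1=1$ and $d_2\ge2$, as the argument below is symmetric in the two indices. Then $|A_1|=k_1-1\ge1$, and the non-edges of $K$ are exactly the pairs between $A_2$ and $A_3$.

If $r=1$, the $k_0$-subsets of $U$ have affinely independent incidence vectors. Hence $x_ix_l$ is an obstruction for any $i\in A_2$ and $l\in A_3$.

Let $r\ge2$, and suppose that $\Phi$ is an obstruction. Take $i\in A_2$, $l\in A_3$, $g\in A_1$, a fourth node $h\in U$, and a set $Y$ of $k_0-2$ further nodes of $U$. Since $\Phi$ is affine on the $k_0$-subsets,
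$$\Phi(Y\cup\{i,l\})+\Phi(Y\cup\{g,h\})=\Phi(Y\cup\{i,h\})+\Phi(Y\cup\{g,l\}),$$
and similarly for the third pairing of the four nodes. Therefore
$$q_{il}+q_{gh}=q_{ih}+q_{gl}=q_{lh}+q_{gi}.$$
The terms containing $g$ are zero, and one of $ih$, $lh$ is an edge of $K$. So $q_{il}=0$. Thus $\Phi=0$, a contradiction, and $f$ defines a facet.

**7. The exceptions.** Given $r,d_1,d_2\ge1$, the inequality fails to define a facet in exactly three situations:

- $A_3\ne\emptyset$ and $d_1=d_2=1$;
- it is of type (2), with $b=3$ and $|W|=1$;
- $b\ge4$, $r=1$, the sets $A_1,A_2,A_3$ are non-empty, and $d_j=1$ for exactly one $j\in\{1,2\}$.

In the last situation $k_0+1=|U|\ge(k_j-1)+2$, so $k_j\le k_0$. This is impossible for (1). For (2) it forces $|R|=b-3$ and $|T\cup W|=3$. Reading the other conditions from the table gives the exceptions stated in the theorem. □

The next theorem shows that this list is complete. Its proof is a disjunctive argument in the manner of Balas [2].

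**Theorem 2.** *Let $3\le b\le n-1$, and consider a valid inequality for $\mathcal Q$ in which every edge of the support contains $s$ or $t$. It is a non-negative combination of elementary inequalities and of inequalities (1)–(3) for the ordered pairs $(s,t)$ and $(t,s)$. In particular, if it defines a facet, then it is elementary or a positive multiple of a facet defining inequality of Theorem 1.*

*Proof.*

**1.** In each state $\sigma$, the slack $f$ restricts to an affine function. This function is non-negative on the integral polytope $\{x\in[0,1]^M:x(M)\le k_\sigma\}$. By Farkas' lemma, $f$ is a non-negative combination of the *capacity terms* $\chi_\sigma(k_\sigma-x(M))$ and, for $i\in M$, the *$i$-terms* $\chi_\sigma x_i$ and $\chi_\sigma(1-x_i)$. Constants are absorbed using $1=x_i+(1-x_i)$. The *sign* of a term is its coefficient $\pm1$ of $x_sx_tx_i$. For a capacity term, this does not depend on $i$.

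**2.** Two capacity terms of opposite signs add up to a literal times $b-x(N)$. Two $i$-terms of opposite signs add up to a McCormick or triangle slack. Remove such pairs, each with the largest possible weight, until none remains. The remaining capacity terms have a common sign and some total weight $\Lambda\ge0$. The remainder has no cubic monomial. So, for each $i$, the remaining $i$-terms have the opposite sign and total weight $\Lambda$.

**3.** If $\Lambda=0$, nothing remains. Otherwise, choose one capacity term, and one $i$-term for each $i$, independently and with probabilities proportional to their weights. The remainder is $\Lambda$ times the expected sum of the chosen terms.

Fix a choice. Number the state of the capacity term 0, the complementary state 3, and the other states 1 and 2. The chosen $i$-term is one of $\chi_0x_i$, $\chi_1(1-x_i)$, $\chi_2(1-x_i)$, $\chi_3x_i$. Put $i$ in $A_0,A_1,A_2$ or $A_3$ accordingly. The sum of the chosen terms then has the restrictions (7), so it is the slack of one of (1)–(3). □

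There are $\mathcal O(n^3)$ elementary inequalities. Hence the algorithms of [4], together with enumeration, separate in $\mathcal O(n^3)$ time over all valid inequalities whose edges are covered by two nodes.

### 3.2 Facets supported on trees

Let $\Gamma$ be a tree on $V\subseteq N$ that is not a star. Let $L$ be its set of leaves and $H=V\setminus L$ its set of *inner* nodes. We work with $\mathcal Q(\alpha,\beta)$ and assume

$$\alpha_i>0,\quad \alpha_i+\alpha_j\le\beta\quad(i\ne j\in N),\qquad \alpha_k\le\alpha_i\quad(k\in N\setminus V,\ i\in L).\tag{8}$$

These assumptions always hold for the MEWCP. An inner node $o$ is *balanced* if the union of any two components of $\Gamma-o$ is feasible.

Root $\Gamma$ at an inner node $o$. For $v\in V\setminus\{o\}$, let $p(v)$ be the parent of $v$, and let the *branch* $B_v$ consist of $v$ and its descendants. A *rooted subtree* is a connected set $C\subseteq V$ containing $o$. Its boundary is $\partial C=\{v\in V\setminus C:p(v)\in C\}$. Consider the inequality

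$$\sum_{v\in V\setminus\{o\}}a_v\,(x_{p(v)}-y_{p(v)v})\ge\rho\,x_o,\tag{9}$$

and denote its slack by $f_{a,\rho}$.

**Lemma 1.** *Let all $a_v$ be positive. Then (9) is valid if and only if $a(\partial C)\ge\rho$ for every feasible rooted subtree $C$. In that case, a feasible set $X$ is tight if and only if each component of $\Gamma[X\cap V]$ is a branch or a rooted subtree $C$ with $a(\partial C)=\rho$.*

*Proof.* The value $f_{a,\rho}(X)$ is the sum of the values of the components, and these are feasible when $X$ is. A rooted subtree $C$ has value $a(\partial C)-\rho$. The value of any other connected set $D$ is the sum of $a_v$ over the nodes $v\notin D$ with $p(v)\in D$. This sum is non-negative, and it is zero exactly when $D$ is a branch. □

We shall also use the following observation. The triangle slack $x_h(1-x_u-x_v)+x_ux_v$ is not a multiple of a quadratic with support $\Gamma$. So by (F), for any facet with support $\Gamma$ and any path $u,h,v$ in $\Gamma$,

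$$\text{some tight set has }(x_u,x_h,x_v)=(1,0,1)\text{ or }(0,1,0).\tag{10}$$

**Theorem 3.** *Let $\Gamma$ be a non-star tree satisfying (8), rooted at a balanced node $o$. The facets of $\mathcal Q(\alpha,\beta)$ that contain the origin and have support $\Gamma$ are exactly those defined by the inequalities (9) in which all $a_v>0$ and the following conditions hold.*

*(i) Every feasible rooted subtree satisfies $a(\partial C)\ge\rho$. Moreover, if $a'(\partial C)=\rho'$ for all tight rooted subtrees $C$, then $(a',\rho')$ is a multiple of $(a,\rho)$.*

*(ii) For each node $v$ at distance at least two from $o$, there is a tight rooted subtree $C$ such that $p(v)\in\partial C$ and $C\cup B_v$ is feasible.*

Let $P\subseteq\mathbb R^{V\setminus\{o\}}$ be the convex hull of the incidence vectors of the feasible rooted subtrees. The incidence vector of $\partial C$ is $(x_{p(v)}-x_v)_v$, with $x_o=1$, and this is an invertible affine change of coordinates. So when $P$ is full-dimensional, (i) says that $a(\partial C)\ge\rho$ defines a facet of $P$.

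*Proof.* Steps 1–3 prove necessity, and steps 4–7 prove sufficiency.

**1. The form of the inequality.** Let $f$ define a facet through the origin with support $\Gamma$. We can write $f=f_{a,\rho}+\sum_{v\in V\setminus\{o\}}\gamma_vx_v$, with all $a_v\ne0$. Since $f$ is additive over components, each component of a tight set is tight.

By (F), the product $x_vx_{p(v)}$ does not vanish on all tight sets. So some connected tight set $D$ contains $v$ and $p(v)$. Then
$$0=f(D)=f(D\cap B_v)+f(D\setminus B_v)-a_v .$$
Both sets on the right are feasible, so $a_v\ge 0$, and hence $a_v>0$.

We show that $\gamma_v=0$, working upwards from the leaves. Suppose that this holds for all proper descendants of $v$. Since $o$ is balanced, $B_v$ is feasible, so $\gamma_v=f(B_v)\ge0$. By (F), some tight set contains $v$ but not $p(v)$. Its component $D$ containing $v$ satisfies $0=f(D)\ge\gamma_v$. Hence $\gamma_v=0$, and $f=f_{a,\rho}$.

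**2. Condition (i).** The first part follows from Lemma 1. Suppose that $a'(\partial C)=\rho'$ for all tight rooted subtrees. Then $f_{a',\rho'}$ vanishes on these and on all branches. By Lemma 1 and additivity, it vanishes on all tight sets, so it is a multiple of $f$.

**3. Condition (ii).** Let $h=p(v)$ and $u=p(h)$. By Lemma 1, a tight set containing $h$ but not $u$ contains $B_h$, and therefore $v$. So (10) gives a tight set $X$ that contains $u$ and $v$ but not $h$. The component of $v$ is $B_v$. The component $C$ of $u$ misses a child of $u$, so it is not a branch. It is therefore a tight rooted subtree, with $h\in\partial C$ and $C\cup B_v\subseteq X$.

**4. Nodes in disjoint branches.** Now assume $a>0$, (i) and (ii). Then (9) is valid by Lemma 1. Let $q$ be a quadratic vanishing on all tight sets. In particular $q(\emptyset)=0$. If $X$ and $Y$ are disjoint and $X$, $Y$, $X\cup Y$ are tight, then

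$$\sum_{i\in X}\sum_{j\in Y}q_{ij}=q(X\cup Y)-q(X)-q(Y)=0.\tag{11}$$

Put $B_k=\{k\}$ for $k\notin V$. Let $u,v\in N\setminus\{o\}$ satisfy $B_u\cap B_v=\emptyset$. We claim that $B_u\cup B_v$ is feasible. If both nodes lie in $V$, this holds because $o$ is balanced. If neither does, it holds by (8). If only $u$ lies in $V$, compare $v$ with a leaf in a component of $\Gamma-o$ that does not contain $u$, and use both facts.

So (11) applies to $B_u$ and $B_v$. Every other pair $(i,j)\in B_u\times B_v$ has disjoint branches of smaller total size. Induction on $|B_u|+|B_v|$ gives $q_{uv}=0$.

**5. Ancestors and descendants.** Let $u$ be an ancestor of $v$ at distance at least two. Let the path from $u$ to $v$ begin with $u,h,w$. By (ii) for $w$, there is a tight rooted subtree $C$ with $u\in C$, $h\notin C$ and $C\cup B_w$ feasible. For every $j\in B_w$, the set $C\cup B_j$ is then tight.

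Apply (11) to $C$ and $B_v$, and subtract the same equations for the children of $v$. This gives $\sum_{i\in C}q_{iv}=0$. If $i\in C$ is not an ancestor of $v$, then $B_i\cap B_v=\emptyset$, so $q_{iv}=0$ by step 4. Hence the coefficients $q_{iv}$, for $i$ on the path from $o$ to $u$, sum to zero. Induction on the depth of $u$ gives $q_{uv}=0$.

**6. Nodes outside the tree.** Let $k\notin V$. Since $\{k\}$ is tight, the coefficient of $x_k$ in $q$ is zero. As $\Gamma$ is not a star, (ii) provides a tight rooted subtree $C$ and a branch disjoint from it whose union with $C$ is feasible. That branch contains a leaf, so $C\cup\{k\}$ is feasible by (8), and hence tight. Now (11) and step 4 give $q_{ok}=0$.

**7. Conclusion.** By steps 4–6, the support of $q$ is contained in $\Gamma$. Thus $q=f_{a',\rho'}+\sum_{v\in V\setminus\{o\}}\gamma'_vx_v$. The equations $q(B_v)=0$ give $\gamma'_v=0$, working upwards from the leaves. By (i), $q$ is a multiple of $f_{a,\rho}$, and (F) applies. □

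We now extend the double star inequality to all non-star trees. For $h\in H$, let $e_h$ be the number of inner neighbours of $h$. For a leaf $i$, the node $p(i)$ is its only neighbour, whichever inner node is the root. Let $\mathcal Z$ be the family of sets $Y\subseteq L$ for which $V\setminus Y$ is feasible.

**Theorem 4.** *Let $\Gamma$ be a non-star tree satisfying (8). Let $a_i>0$ $(i\in L)$ and $\rho>0$ satisfy $a(Y)\ge\rho$ for all $Y\in\mathcal Z$. Then*

$$\sum_{i\in L}a_i\,(x_{p(i)}-y_{p(i)i})\ \ge\ \rho\Big(\sum_{uv\in E(\Gamma[H])}y_{uv}-\sum_{h\in H}(e_h-1)x_h\Big)\tag{12}$$

*is valid for $\mathcal Q(\alpha,\beta)$. It defines a facet if and only if*

*(a) the incidence vectors of the sets $Y\in\mathcal Z$ with $a(Y)=\rho$ have affine dimension $|L|-1$, and*

*(b) every inner node is balanced.*

*If (b) holds, every facet through the origin with support $\Gamma$ is of this form.*

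*Proof.*

**1. Validity.** Root $\Gamma$ at any inner node $o$. The bracket in (12) equals
$$x_o-\sum_{v\in H\setminus\{o\}}(x_{p(v)}-y_{p(v)v}).$$
So (12) is inequality (9) with $a_v=\rho$ for all inner nodes $v\ne o$.

Let $C$ be a feasible rooted subtree. If $\partial C$ contains an inner node $h$, then $a(\partial C)\ge\rho$, with equality exactly when $\partial C=\{h\}$. Otherwise $C=V\setminus Y$ with $Y=\partial C\in\mathcal Z$. By Lemma 1, (12) is valid. Its tight rooted subtrees are of two kinds:

- the feasible sets $V\setminus B_h$ with $h\in H\setminus\{o\}$;
- the sets $V\setminus Y$ with $Y\in\mathcal Z$ and $a(Y)=\rho$.

**2. Necessity of (b).** Suppose that (12) defines a facet. Let $u,v$ be two neighbours of an inner node $h$, and take $h$ as the root. Apply (10).

A tight set with pattern $(1,0,1)$ contains $B_u\cup B_v$, by Lemma 1. A tight set with pattern $(0,1,0)$ contains a tight rooted subtree with $u$ and $v$ in its boundary. By step 1, both are then leaves, so $B_u\cup B_v$ has two nodes. In either case $B_u\cup B_v$ is feasible.

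**3. The facet condition.** Assume (b), so that Theorem 3 applies with any inner root $o$. Let $v$ be at distance at least two from $o$, and put $h=p(v)$. The sets $C=V\setminus B_h$ and $B_v$ are two components of $\Gamma-h$, so their union is feasible. Hence $C$ is tight, and (ii) holds.

By (b), all the sets $V\setminus B_h$ with $h\in H\setminus\{o\}$ are feasible, hence tight. The equations in (i) are therefore $a'_h=\rho'$ for $h\in H\setminus\{o\}$, together with $a'(Y)=\rho'$ for the sets $Y$ in (a). Their solution space is one-dimensional exactly when (a) holds.

**4. Completeness.** Assume (b), and let $f$ define a facet through the origin with support $\Gamma$. Theorem 3, with an inner root $o$, gives $f=f_{a,\rho}$ with $a>0$. In particular $f(V)=-\rho$.

Let $h\in H\setminus\{o\}$. Then $f(B_h)=0$. The set $V\setminus B_h$ is a branch when $\Gamma$ is rooted at $h$, so Theorem 3 with root $h$ gives $f(V\setminus B_h)=0$. Hence $f(V)=-a_h$, and $\rho=a_h>0$. Thus $f$ is the slack of (12). Its validity gives $a(Y)\ge\rho$ for all $Y\in\mathcal Z$. □

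For a double star, with $a_i=\alpha_i$ and $\rho=\alpha(V)-\beta>0$, inequality (12) is the weighted $(s,t)$ inequality of [4] with $W=\emptyset$. For the MEWCP, the conditions of Theorem 4 reduce to a condition on degrees.

**Corollary 1.** *Let $\Gamma$ be a non-star tree in $G$ with $b+r$ nodes, where $r\ge1$. Let $\ell_h$ be the number of leaves adjacent to $h$. Then*

$$\sum_{i\in L}y_{p(i)i}+r\sum_{uv\in E(\Gamma[H])}y_{uv}\ \le\ \sum_{h\in H}\big(\ell_h+r(e_h-1)\big)x_h\tag{13}$$

*is valid for $\mathcal Q$. It defines a facet if and only if*

$$\deg h\ge r+1\quad\text{for every inner node }h\text{ with }e_h\le2.\tag{14}$$

*In that case, it is the only facet through the origin with support $\Gamma$.*

*Proof.* Here $\mathcal Z=\{Y\subseteq L:|Y|\ge r\}$, and (13) is (12) with $a_i=1$ and $\rho=r$. An inner node $h$ is balanced exactly when at least $r$ nodes of $\Gamma$ remain after deleting the two largest components of $\Gamma-h$.

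If $e_h\le2$, what remains is $h$ and $\deg h-2$ leaves. So (b) implies (14), and (14) implies that all such nodes are balanced.

If $e_h\ge3$, some remaining component contains an inner node, and hence a node $g$ with $e_g=1$. Under (14), it also contains the at least $r$ leaves adjacent to $g$. Thus (14) is equivalent to (b).

At least two inner nodes have $e_h=1$, so (14) gives $|L|\ge2r$. The $r$-subsets of $L$ then affinely span a hyperplane, which is (a).

Finally, let positive $a$ and $\rho$ define any facet of the form (12). A set $Y\in\mathcal Z$ with $a(Y)=\rho$ is minimal in $\mathcal Z$, so $|Y|=r$. By (a), the pair $(a,\rho)$ is then a multiple of $(\mathbf 1,r)$. □

For $r=1$, condition (14) always holds, and (13) is the known facet (5). For a double star we have $r=|S|+|T|+2-b$, and (14) becomes $|S|,|T|\le b-2$. This is the theorem of [3].

The inner tree and the excess $r$ can also both be arbitrary. Take any tree with $m\ge2$ nodes and attach $r$ leaves to each node. Then (13) defines a facet for $b=m(r+1)-r$ and every $n\ge m(r+1)$.

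Theorems 1 and 2 cover all trees of diameter at most three. Our last result shows that diameter four already brings in the facets of general knapsack polytopes.

**Corollary 2.** *Let $\omega_1,\dots,\omega_m\le\kappa$ be positive integers, with $\kappa$ an integer and $m\ge2$. Let $\pi^T\xi\le\pi_0$, with all $\pi_j>0$, define a facet of $\operatorname{conv}\{\xi\in\{0,1\}^m:\omega^T\xi\le\kappa\}$. For $b=4\kappa+2$ and all sufficiently large $n$, the polytope $\mathcal Q$ has a facet (9) with the following properties. Its support is a tree of diameter four with centre $o$ and further inner nodes $1,\dots,m$, and $a_j=\pi_j$ for $j=1,\dots,m$.*

*Proof.*

**1.** Let $\Gamma'$ have root $o$, adjacent to the nodes $1,\dots,m$ and to $2\kappa$ leaves. Attach a set $L_j$ of $2\omega_j-1$ leaves to each node $j$. The polytope $P$ of $\Gamma'$ is full-dimensional, since all paths starting at $o$ are feasible.

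Let $F$ be the face of $P$ on which $x_i=x_{p(i)}$ for every leaf $i$. A subtree in $F$ has $1+2\kappa+2\omega^T\xi$ nodes, where $\xi=(x_1,\dots,x_m)$. So $F$ is a copy of the knapsack polytope, and each of its subtrees has at most $b-1$ nodes.

**2.** Let $F'$ be the facet of $F$ given by $\pi$. Some facet of $P$ contains $F'$ but not $F$. Write its inequality as $a(\partial C)\ge\rho$. On $F$ it reads $\sum_ja_j(1-\xi_j)\ge\rho$. After positive scaling, we therefore have $a_j=\pi_j$.

**3.** Since $m\ge2$ and $\pi>0$, each $\xi_j$ takes both values on $F'$. Deleting a leaf $i$ from a subtree in $F'$ that contains it shows that $a_i\ge0$. Adding the single node $j$ to a subtree in $F'$ with $\xi_j=0$ shows that $a(L_j)\ge\pi_j>0$.

**4.** Delete the leaves with $a_i=0$. By step 3, the resulting tree $\Gamma$ has inner nodes $o,1,\dots,m$ and diameter four. Its branches have at most $2\kappa$ nodes, so $o$ is balanced. The inequality stays valid for the feasible rooted subtrees of $\Gamma$, and tight subtrees of $\Gamma'$ restrict to tight subtrees of $\Gamma$.

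A solution $(a',\rho')$ of the equations in (i) for $\Gamma$, extended by zeros, solves those for $\Gamma'$. So (i) holds. The subtrees in $F'$ with $\xi_j=0$ leave room for one more node, which gives (ii). The result follows from Theorem 3. □
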